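# Square-root regret for combinatorial bandits with a known relaxation: few oracle calls suffice, and polynomial time is equivalent to NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study combinatorial prediction with bandit feedback, integer decision vectors and oblivious nonnegative losses. Decisions are supplied by an offline algorithm that approximates a known LP relaxation within a known factor α. Existing general conversions of such an algorithm need a barycentric spanner and have regret of order $T^{2/3}$. We give a conversion that needs no spanner and has α-regret $\tilde O(n\sqrt T)$. Its expected number of offline calls is $\tilde O(\sqrt T)$, up to a factor polynomial in the input size. Its other computation takes polynomial time with an NP oracle. This requirement is inherent: even given a spanner, a polynomial-time conversion can lower the exponent $2/3$ of the $(\alpha+\epsilon)$-regret if and only if NP ⊆ BPP.

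## 1. Introduction

Many repeated decisions in routing, scheduling and covering are hard to optimize even when the costs are known. We consider the following game over a decision set $C\subset\{0,1,\dots,B\}^n$. The adversary fixes loss vectors $s_1,\dots,s_T\in\mathbb R^n_+$ in advance, with $c^\top s_t\le1$ for all $c\in C$. At trial $t$:

1. The algorithm chooses $c_t\in C$, possibly at random.
2. It suffers the loss $l_t=c_t^\top s_t$ and observes only this number.

Its performance is measured by

$$\alpha\text{-regret}=\mathbb E\Big[\sum_{t=1}^T l_t\Big]-\alpha\min_{c\in C}\sum_{t=1}^Tc^\top s_t .$$

Kakade et al. [14] converted any offline α-approximation algorithm into a bandit algorithm with α-regret $O(T^{2/3})$. Garber [10] and Hazan et al. [11] reduced the number of offline calls. All three assume a barycentric spanner of $C$.

Nagaura et al. [18] assume in addition that the offline algorithm is *relaxation-based*: its output costs at most α times the optimum over a known polytope $P\supset C$. They obtain $(\alpha+\epsilon)$-regret $O(T^{2/3})$ and ask whether $O(\sqrt T)$ is possible.

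We answer this question for both oracle calls and running time.

- **Oracle calls (Theorem 4.1).** The α-regret can be made $\tilde O(n\sqrt T)$, with no slack ε, no spanner and fewer calls as a function of $T$. Apart from these calls, the algorithm runs in polynomial time with an NP oracle.
- **Running time (Theorem 4.2).** A polynomial-time conversion with this regret exists if and only if NP ⊆ BPP. Otherwise the exponent $2/3$ in [18] is optimal for every constant ε.
- **Role of the relaxation (Theorem 4.3).** If $P$ is withheld, polynomially many calls cannot lower the exponent $2/3$, even with a spanner and unlimited computation.

For $\alpha=1$ our regret is optimal up to logarithmic factors, by the lower bound of Cohen et al. [7] for products of simplices.

**Table 1** Bandit conversions. Factors depending on the instance or on ε are omitted.

| | given besides the oracle | regret | total calls | other computation |
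|---|---|---|---|---|
| Kakade et al. [14] | spanner | $O(T^{2/3})$ | poly$(T)$ | polynomial |
| Garber [10] | spanner | $O(T^{2/3})$ | $\tilde O(T)$ | polynomial |
| Hazan et al. [11] | spanner | $O(T^{2/3})$ | $\tilde O(T^{2/3})$ | polynomial |
| Nagaura et al. [18] | relaxation, spanner | $O(T^{2/3})$ at $\alpha+\epsilon$ | $O(T)$ | polynomial |
| Theorem 4.1 | relaxation | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ expected | polynomial with NP oracle |

The algorithm keeps a weight on each vertex $x$ of $P$. To estimate the loss of the rounding of $x$, one would normally have to know that rounding, and this takes exponentially many calls. Substituting $\alpha x$ fails, because $\alpha x$ may lie outside the span of the decisions played.

We instead round a small sample of vertices. Each vertex then recommends a *signed* combination of the sampled roundings that lies below $\alpha x$. Many vertices have such a combination, since their own unseen rounding provides one, and finding one takes no oracle call. A signed combination cannot be played. However, we can choose the combinations so that their weighted average is positive, and we play that average.

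**Other related work**

Metarounding is due to Carr and Vempala [5]. Fujita et al. [9] applied it to full-information prediction.

Regret $\tilde O(\sqrt T)$ is known for explicit decision sets [4], and for exact oracles that accept vectors of either sign [12, 20]. Our oracle accepts only nonnegative vectors, so these results do not apply even when $\alpha=1$. For several nonlinear reward problems, Quinn and Aggarwal [19] obtain regret independent of $T$ by slightly weakening the approximation factor. Theorem 4.2 shows that such slack does not help general polynomial-time conversions for losses.

We use ideas from EXP4 [1], outlier removal [8] and approachability [3]. Querying a sample, inferring many other answers and recursing follows Kane et al. [15]. Our lower bounds use the costly revealing actions of partial monitoring [6]. Their gadget is in the spirit of the hardness proof for vertex enumeration [16].

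## 2. Preliminaries

### 2.1 Notations

We write $x(i)$ for a coordinate of $x$, $e_i$ for a unit vector and $\mathbf 1_S$ for an indicator vector. Vector inequalities are coordinatewise. The pseudoinverse of $H$ is $H^+$.

The polytope $P\subset\mathbb R^n_+$ is given by $m$ rational inequalities. Its vertex set $X$ satisfies $\ln|X|\le n\ln m$. The total binary length of $P$, $B$ and the rational number $\alpha\ge1$ is denoted by $b$. We assume $T\ge2$.

### 2.2 Definitions

**Definition 2.1 (Relaxation-based oracle).** An α-oracle for $C\subset P$ is a deterministic procedure that maps each rational $s\ge0$ to some $c\in C$ with $c^\top s\le\alpha\min_{x\in P}x^\top s$.

**Definition 2.2 (Conversion).** A conversion is a randomized bandit algorithm that receives $P,\alpha,B,T$ and may call an α-oracle. It is polynomial-time if it takes poly$(b,T)$ steps, counting each call as one step.

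**Definition 2.3 (Barycentric spanner).** A β-barycentric spanner consists of $n$ members of $C$ such that every member of $C$ is a combination of them with coefficients in $[-\beta,\beta]$.

We use three known results.

**Fact 2.4 (Metarounding [5]).** Given $x\in X$ and an α-oracle, one can deterministically compute in poly$(b)$ steps a distribution on $C$ whose mean is at most $\alpha x$. By Carathéodory's theorem, its support can be reduced to $n+1$ decisions.

**Fact 2.5 (Sampling [2, 13]).** Let $w\not\equiv0$ be a nonnegative rational function on $\{0,1\}^k$ that is computable in polynomial time. With an NP oracle, one can sample proportionally to $w$, within total variation distance ξ, in time polynomial in the input length and $\ln(1/\xi)$.

The cited papers treat uniform sampling of witnesses. For weights, scale and round $w$ to integers and sample a pair $(x,i)$ with $1\le i\le w(x)$.

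**Fact 2.6 ([17]).** A convex quadratic function with rational coefficients can be minimized exactly over a rational polyhedron in polynomial time.

## 3. Algorithm

Put $d=n+1$ and $N=dT$. Fix an integer $\kappa=O(n\ln(nBT))$ such that

$$\kappa\ge4d\ln(MdB^2N^2),\qquad\text{where } M=2048\,d\kappa^3. \tag{1}$$

Let $K=\lceil4\ln T\rceil+1$ and $\rho=1/(16\sqrt\kappa)$. Let η be a rational number within a factor 2 of $\sqrt{n\ln m/(\kappa KT)}$, and put $\delta=8\eta\kappa$. Since $\kappa\ge K$, we have $\delta\ge1/T$. Fix any oracle output $c_0$.

**Arms.** For $x\in X$, apply Fact 2.4 and round the probabilities down to multiples of $1/N$. Call the result $(\omega_c)$ the *arm* of $x$.

To *pull* this arm, play $c$ with probability $\omega_c$ and report a random bit whose mean is the observed loss. With the remaining probability, which is at most $1/T$, play $c_0$ and report 0.

We add a coordinate with index 0 and write

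$$r(x)=\Big(1,\sum_c\omega_cc\Big),\qquad\tilde x=(1,\alpha x),\qquad\tilde s_t=(0,s_t).$$

Then $r(x)\le\tilde x$, and the entries of $r(x)$ are multiples of $1/N$ in $[0,B]$. A pull has expected report $r(x)^\top\tilde s_t$ and expected loss at most $r(x)^\top\tilde s_t+1/T$.

The following procedure takes a distribution ν on $X$. Only its first step calls the oracle.

**Procedure Layer(ν)**

1. Draw $x_1,\dots,x_M$ independently from ν and compute $r_j=r(x_j)$.
2. Start with $J=\{1,\dots,M\}$ and maintain $H=\frac1M\sum_{j\in J}r_jr_j^\top$. While some $j\in J$ has $r_j^\top H^+r_j>\kappa$, delete it.
3. Give $V=\operatorname{range}H$ the inner product $\langle y,y'\rangle=y^\top H^+y'$ and its norm. Put $\bar r=\frac1M\sum_{j\in J}r_j$ and
$$Y(x)=\{0\}\cup\{y\in V:\ y(0)=1,\ y\le\tilde x,\ \|y\|^2\le\kappa\}.$$
For $\theta\in V$, let $y_\theta(x)$ maximize $\langle\theta,\cdot\rangle$ over $Y(x)$ up to additive error 1.
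4. Set $\theta_1=0$ and $I=1280\kappa^2$. For $i=1,\dots,I$, find an estimate $z_i\in V$ with $\|z_i-\mathbb E_\nu y_{\theta_i}\|\le\rho$, and set $\theta_{i+1}=\theta_i+\bar r-z_i$.
5. Return the arms indexed by $J$ and the functions
$$y(x)=\frac1I\sum_{i=1}^Iy_{\theta_i}(x),\qquad\lambda_j(x)=\frac{\langle r_j,y(x)\rangle}M,\qquad v(x)=\sum_{j\in J}\lambda_j(x).$$

To compute $y_\theta(x)$, consider each integer $1\le k\le\|\theta\|\sqrt\kappa$. Minimize $\|y\|^2$ subject to $y\in V$, $y(0)=1$, $y\le\tilde x$ and $\langle\theta,y\rangle\ge k$. Take the minimizer for the largest $k$ whose minimum is at most κ, or take 0 if there is no such $k$. By Fact 2.6, the returned functions can be evaluated in polynomial time without the oracle.

**Lemma 3.1.** *The output of Layer(ν) has the following properties.*

*(a) For every $x$, we have $v(x)\in[0,1]$ and $\sum_{j\in J}\lambda_j(x)r_j\le v(x)\tilde x$.*

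*(b) For every $x$, we have $|\lambda_j(x)|\le\kappa/M$ for $j\in J$, and $\sum_{j\in J}\lambda_j(x)^2\le\kappa/M$.*

*(c) Outside an event of probability at most $e^{-\kappa}$ determined by step 1, accurate estimates in step 4 give $\mathbb E_\nu\lambda_j\ge3/(4M)$ for all $j\in J$, and $\mathbb E_\nu v\ge3/8$.*

*Proof.* We have $\sum_j\lambda_j(x)r_j=HH^+y(x)=y(x)$, and the zeroth coordinate of this vector is $v(x)$. Since $y(x)$ is an average of points of $Y(x)$, part (a) follows.

Also $\|y(x)\|^2\le\kappa$ and $\|r_j\|^2\le\kappa$. Part (b) follows from the Cauchy–Schwarz inequality and the identity $\sum_j\langle r_j,y\rangle^2=M\|y\|^2$.

For (c), given a positive semidefinite matrix $G$, define

$$\mathcal E(G)=\{y:yy^\top\preceq\kappa G\}=\{y\in\operatorname{range}G:y^\top G^+y\le\kappa\}.$$

Let $g_G(x)=r(x)$ if $r(x)\in\mathcal E(G)$, and $g_G(x)=0$ otherwise. The set $\mathcal E(H)$ only shrinks during step 2, so deleted points stay outside it. Hence the final $H$ satisfies $\bar r=\frac1M\sum_{j=1}^Mg_H(x_j)$.

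Fix $G$, and measure the deviation $\frac1M\sum_jg_G(x_j)-\mathbb E_\nu g_G$ in the norm given by $G^+$. Its expected norm is at most $\sqrt{\kappa/M}\le\rho/2$. Changing one sample changes its norm by at most $2\sqrt\kappa/M$. By McDiarmid's inequality, the norm exceeds ρ with probability at most $\exp(-M\rho^2/(8\kappa))=e^{-d\kappa}$.

By (1), the matrix $H$ has at most $(MB^2N^2+1)^{d^2}\le e^{d\kappa/4}$ possible values. A union bound therefore gives, except with probability $e^{-\kappa}$,

$$\|\bar r-\mathbb E_\nu g_H\|\le\rho. \tag{2}$$

Now $g_H(x)\in Y(x)$ for every $x\in X$, including the vertices that were never rounded. Thus $\langle\theta_i,\mathbb E_\nu y_{\theta_i}\rangle\ge\langle\theta_i,\mathbb E_\nu g_H\rangle-1$. Together with (2), this gives

$$\langle\theta_i,\bar r-z_i\rangle\le1+2\rho\|\theta_i\|.$$

Since $\bar r=He_0$, we have $\|\bar r\|\le1$, and so $\|\bar r-z_i\|\le2\sqrt\kappa$. It follows that

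$$\|\theta_{i+1}\|^2\le(\|\theta_i\|+2\rho)^2+5\kappa .$$

Induction gives $\|\theta_{i+1}\|\le2\rho i+\sqrt{5\kappa i}$. Therefore

$$\|\mathbb E_\nu y-\bar r\|\le\frac{\|\theta_{I+1}\|}I+\rho\le4\rho=\frac1{4\sqrt\kappa}.$$

Finally, $\langle r_j,\bar r\rangle=r_j^\top H^+He_0=1$, so $\langle r_j,\mathbb E_\nu y\rangle\ge3/4$. Proposition 1 in the appendix shows that $|J|\ge M/2$, which gives the bound on $\mathbb E_\nu v$. □

One layer thus accounts for a constant fraction of the weight. The main algorithm builds further layers on what remains, and reuses them until the weights have moved.

**Algorithm 1** Prediction with signed metarounding

Set $w_1\equiv1$ on $X$. For $t=1,\dots,T$, let $p_t$ be the distribution proportional to $w_t$, and do the following.

1. If $t=1$ or $S>1/(32\kappa)$, *rebuild*. Discard all arms and set $p=p_t$, $S=0$ and $u_1\equiv1$. For $k=1,2,\dots$:
   - Estimate $\mu_k=\mathbb E_pu_k$ within δ. If the estimate is at most $2\delta$, set $u=u_k$ and end the rebuild.
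   - Run Layer on the distribution proportional to $p\,u_k$. Give its $j$th arm $a$ the vector $r_a=r_j$ and the function $\Lambda_a=u_k\lambda_j$. Set $u_{k+1}=u_k(1-v)$.
2. For each arm $a$, find an estimate $\pi_a$ with $0\le\mathbb E_{p_t}\Lambda_a-\pi_a\le\delta/(4MK)$.
3. Pull arm $a$ with probability $\pi_a$. If the report is $\chi$, set
$$\hat l_t(x)=\chi\,\Lambda_a(x)/\pi_a,\qquad\Delta_t=\eta\kappa/(M\pi_a).$$
With the remaining probability, play $c_0$ and set $\hat l_t\equiv0$ and $\Delta_t=0$.
4. Set $w_{t+1}=w_t\,(1-\eta\hat l_t+\eta^2\hat l_t^2)$ and add $\Delta_t$ to $S$.

If a rebuild requires more than $K$ layers, or if the $\pi_a$ are not positive with sum at most 1, the algorithm plays $c_0$ from then on.

Every estimate is obtained by averaging poly$(b,T)$ independent samples and rounding to poly$(b,\ln T)$ bits. Here $z_i$ is rounded within $V$, and $\pi_a$ is shifted down by half its tolerance. Taking these samples requires no oracle call. We take enough of them that all estimates are accurate with probability at least $1-1/(2T)$.

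A *failure* is an inaccurate estimate or the exceptional event of Lemma 3.1(c). By (1), $TKe^{-\kappa}\le1/(2T)$. So the probability of any failure is at most $1/T$.

**Lemma 3.2.** *Until a failure occurs, there are at most $K$ layers, and the following hold at every trial for every $x\in X$ and every arm $a$ of layer $k$:*

$$\Big|\frac{p_t(x)}{p(x)}-1\Big|\le\frac1{4\kappa},\qquad\pi_a\ge\frac{\mu_k}{4M},\qquad1-4\delta\le\sum_{a'}\pi_{a'}\le1,\qquad\eta|\hat l_t(x)|\le\Delta_t\le\frac12 .$$

*Proof.* Each layer has $\mu_k\ge\delta\ge1/T$, and Lemma 3.1(c) gives $\mu_{k+1}\le\frac58\mu_k$. This bounds the number of layers. At the end of a rebuild, $\mathbb E_pu\le3\delta$.

We prove the rest by induction on $t$. Each earlier trial $t'$ multiplied every weight by a factor in $[e^{-2\Delta_{t'}},e^{2\Delta_{t'}}]$. Hence $p_t/p\in[e^{-4S},e^{4S}]$. After step 1 we have $S\le1/(32\kappa)$, which proves the first claim.

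By Lemma 3.1(b) and (c),

$$\mathbb E_{p_t}\Lambda_a\ge\mathbb E_p\Lambda_a-\frac{\mathbb E_p|\Lambda_a|}{4\kappa}\ge\frac{3\mu_k}{4M}-\frac{\mu_k}{4M}.$$

The error of $\pi_a$ is at most $\mu_k/(4M)$, which proves the second claim.

Telescoping gives $\sum_a\Lambda_a=1-u$. Hence $\sum_a\pi_a$ lies between $1-\frac54\cdot3\delta-\frac\delta4$ and 1, which is the third claim. Finally, $|\Lambda_a|\le\kappa/M$ gives $\eta|\hat l_t|\le\Delta_t\le4\eta\kappa/\delta=1/2$. □

**Lemma 3.3.** *Suppose that no failure has occurred before step 3 of trial $t$. Let $\mathbb E_t$ denote expectation conditioned on everything up to that step. Then:*

*(a) $\mathbb E_t\hat l_t(x)\le\alpha x^\top s_t$ for all $x\in X$;*

*(b) $\mathbb E_tl_t\le\mathbb E_t\mathbb E_{p_t}\hat l_t+4\delta+1/T$;*

*(c) $\mathbb E_t\mathbb E_{p_t}\hat l_t^2\le5\kappa K$ and $\mathbb E_t\Delta_t\le\eta\kappa K$.*

*Proof.* We have $\mathbb E_t\hat l_t(x)=\sum_a\Lambda_a(x)\,r_a^\top\tilde s_t$. By Lemma 3.1(a) and $s_t\ge0$, this is at most $(1-u(x))\,\alpha x^\top s_t$, which proves (a).

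Lemma 3.2 gives $\mathbb E_tl_t\le\sum_a\pi_a\,r_a^\top\tilde s_t+1/T+4\delta$. Part (b) follows because $\pi_a\le\mathbb E_{p_t}\Lambda_a$ and $r_a^\top\tilde s_t\ge0$.

For (c), Lemmas 3.1(b) and 3.2 give

$$\mathbb E_t\mathbb E_{p_t}\hat l_t^2\le\sum_a\frac{\mathbb E_{p_t}\Lambda_a^2}{\pi_a}\le\sum_k\frac{4M}{\mu_k}\cdot\frac\kappa M\,\mathbb E_{p_t}u_k\le5\kappa K.$$

Each of the at most $MK$ arms contributes $\eta\kappa/M$ to $\mathbb E_t\Delta_t$. □

## 4. Main Results

**Theorem 4.1.** *For every $C\subset P\cap\{0,\dots,B\}^n$, every α-oracle and every loss sequence as in Section 1, Algorithm 1 satisfies*

$$\mathbb E\Big[\sum_{t=1}^Tl_t\Big]\le\alpha\min_{x\in P}\sum_{t=1}^Tx^\top s_t+O\big(n\sqrt{T\ln m}\,\ln(nBT)\big).$$

*It makes at most $\sqrt T\,\mathrm{poly}(b,\ln T)$ calls to the α-oracle in expectation, and at most $T\,\mathrm{poly}(b,\ln T)$ always. With an NP oracle, it can be implemented in poly$(b,T)$ steps with the same guarantees.*

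*Proof.* Let τ be the first trial with a failure, or $T+1$ if there is none. Whether $t<\tau$ is determined before step 3 of trial $t$.

Put $W=\sum_xw_\tau(x)$. We use $e^{-z}\le1-z+z^2$ for $|z|\le1$ to bound $W$ from below, and $\ln(1+z)\le z$ to bound it from above. For every $x\in X$, this gives

$$-\eta\sum_{t<\tau}\hat l_t(x)\le\ln W\le n\ln m+\sum_{t<\tau}\big(-\eta\,\mathbb E_{p_t}\hat l_t+\eta^2\,\mathbb E_{p_t}\hat l_t^2\big).$$

Take expectations and apply Lemma 3.3. The trials from τ onward have total expected loss at most 1, and $x^\top s_t\ge0$ for all $t$. Hence

$$\mathbb E\Big[\sum_{t=1}^Tl_t\Big]\le\alpha\sum_{t=1}^Tx^\top s_t+\frac{n\ln m}\eta+(5K+32)\eta\kappa T+2 .$$

The minimum over $P$ is attained at a vertex, so the choice of η gives the regret bound.

Each rebuild after the first is preceded by an increase of more than $1/(32\kappa)$ in $S$. By Lemma 3.3(c) and the failure bound, the expected number of rebuilds is at most $2+32\eta\kappa^2KT$. A rebuild applies Fact 2.4 at most $MK$ times. This proves both bounds on the number of calls.

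The set $X$ is accessed only by sampling proportionally to $w_t$ or $w_tu_k$. Vertices have canonical encodings of length poly$(b)$ and can be recognized in polynomial time. From the stored layers and reports, $w_t(x)$ and $u_k(x)$ can be evaluated in poly$(b,T)$ time *without the α-oracle*. So Fact 2.5 applies. Making the total sampling error at most $1/T$ preserves all the bounds. □

**Theorem 4.2.** *The following statements are equivalent.*

*(a) NP ⊆ BPP.*

*(b) Some polynomial-time conversion has α-regret $O(n\sqrt{T\ln m}\ln(nBT))$ on all instances.*

*(c) For some constants $\gamma>0$ and $\epsilon\ge0$, some polynomial-time conversion that is also given a β-barycentric spanner has $(\alpha+\epsilon)$-regret at most $\mathrm{poly}(b,\beta)\,T^{2/3-\gamma}$ on all instances with $\alpha=B=1$.*

*(d) For some constants $\gamma>0$ and $\epsilon\ge0$, some polynomial-time conversion has $(\alpha+\epsilon)$-regret at most $\mathrm{poly}(b)\,T^{1-\gamma}$ on all instances with $\alpha=B=1$.*

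*Proof.* Theorem 4.1 shows that (a) implies (b), and (b) implies both (c) and (d). We show that each of (c) and (d) puts 3-SAT in RP.

*The decisions.* Given a 3-CNF formula, let $O$ be its set of literal occurrences, three per clause. Let $F$ be the set of pairs of complementary occurrences. We may assume $F\neq\emptyset$. The $n$ coordinates are indexed by $O\cup F\cup\{*\}$. The set $C$ has three kinds of members:

- a *conflict* $a_f=e_i+e_j+\mathbf 1_F-e_f$ for each $f=\{i,j\}\in F$;
- a *selection* $\mathbf 1_Z+\mathbf 1_F$ for each $Z\subset O$ that has one occurrence from every clause and contains no pair from $F$;
- the *probes* $\mathbf 1$ and $\mathbf 1-e_i$ for $i\ne*$.

A selection exists exactly when the formula is satisfiable. The probes form an $n$-barycentric spanner, because

$$c=c(*)\mathbf 1+\sum_{i\ne*}\big(c(i)-c(*)\big)\big(\mathbf 1-(\mathbf 1-e_i)\big).$$

*The relaxation.* For $x\in[0,1]^n$, put

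$$\phi_f=1-x(f),\qquad\phi_0=1-\sum_{f\in F}\phi_f,\qquad y_i=x(i)-\sum_{f\ni i}\phi_f\quad(i\in O).$$

Let $P$ consist of the $x\in[0,1]^n$ for which $\phi_0\ge0$, every $y_i\ge0$, and the $y_i$ in each clause sum to at least $\phi_0$. Substituting the three kinds of decisions shows that $C\subset P$.

Given $s\ge0$, let $Z$ contain a cheapest occurrence from every clause. Every $x\in P$ satisfies

$$x^\top s\ge\sum_f\phi_f\,a_f^\top s+\phi_0\mathbf 1_F^\top s+\sum_{i\in O}y_is(i)\ge\sum_f\phi_f\,a_f^\top s+\phi_0(\mathbf 1_Z+\mathbf 1_F)^\top s .$$

The right side is a convex combination. If $Z$ contains a pair $f$, then $a_f\le\mathbf 1_Z+\mathbf 1_F$. So the following is a polynomial-time 1-oracle: return a cheapest conflict unless $\mathbf 1_Z+\mathbf 1_F$ is strictly cheaper, and in that case return $\mathbf 1_Z+\mathbf 1_F$.

*The losses.* Let $q\ge3n$ be even and put $\sigma=1/(2q)$. Let $U_1,U_2,\dots$ be independent, with $\Pr[U_t=j]$ proportional to $\min(j,q-j)^2$ on $\{0,\dots,q\}$.

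Suppose that the formula has a satisfying assignment. Give loss σ to its false occurrences, and loss 0 to its true occurrences and to all of $F$. Put $s_t(*)=1/4+\sigma U_t$. All decisions then have loss at most 1, and:

- every conflict has loss σ;
- some fixed selection always has loss 0;
- every probe has loss $1/4+\sigma(U_t+k)$, for an integer $0\le k\le n$ that depends on the probe.

*The reduction.* Assume (c), and take $T=q^3$. The best decision has loss 0, so the expected total loss is at most the regret bound $R=\mathrm{poly}(n)\,q^{2-3\gamma}$. Choose $q=\mathrm{poly}(n)$ so large that

$$\sigma T>4R\qquad\text{and}\qquad n\sqrt{192R}/q\le1/4 .$$

With probability at least $3/4$, the total loss is at most $4R$. In that case the conversion plays a selection, and it plays at most $16R$ probes.

Now simulate the conversion without knowing an assignment. Answer each conflict with σ and each probe with $1/4+\sigma U_t$. Accept as soon as it plays a selection. Reject if it first exceeds $16R$ probes, exceeds its time bound, plays a vector outside $C$, or finishes.

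An unsatisfiable formula is never accepted. For a satisfiable formula, the simulation differs from the real game, stopped by the same rule, only in the shifts $k$. By Proposition 2, the total variation distance between them is at most $1/4$. So the simulation accepts with probability at least $1/2$.

Under (d), remove the probes from $C$ and take $q=4n$. Choose $T=\mathrm{poly}(n)$ so that $\sigma T$ exceeds four times the regret bound. The same simulation is then exact until the first selection. □

**Theorem 4.3.** *Fix $\gamma>0$ and $\epsilon\ge0$. Consider algorithms with unlimited computation that receive an $n$-barycentric spanner of $C\subset\{0,1\}^n$ and an oracle that minimizes $c^\top s$ exactly for $s\ge0$, but no relaxation. No such algorithm that makes at most poly$(n,T)$ calls has $(1+\epsilon)$-regret at most $\mathrm{poly}(n)\,T^{2/3-\gamma}$ on every $C$.*

*Proof.* Apply the construction above to the $h\ge2$ clauses $z_i\vee\neg z_i$, so that $n=3h+1$. Keep all conflicts and probes, but only one selection $Z^\star$ among the $2^h$ candidates. Every probe is coordinatewise at least some conflict. So an exact oracle may return a cheapest conflict unless $Z^\star$ is strictly cheaper.

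For a given $s$, mark a more expensive occurrence in each clause, breaking ties arbitrarily. Two marked occurrences together cost at least as much as the cheaper of their two clauses. Hence a candidate that beats every conflict has at most one marked occurrence. There are at most $h+1$ such candidates.

Say that a run *hits* $Z^\star$ if it plays $Z^\star$, or makes a query for which $Z^\star$ beats every conflict. Choose the losses, $q$ and $T$ as in the proof for (c), using the assignment given by $Z^\star$. In the simulation, answer every query with a cheapest conflict. Comparing the two processes up to the first hit shows that the simulation hits $Z^\star$ with probability at least $1/2$.

The simulation does not depend on $Z^\star$, and a run with $Q$ queries hits at most $(h+1)Q+1$ candidates. Averaging over $Z^\star$ gives $(h+1)Q+1\ge2^{h-1}$. This is impossible for large $h$, since $T=\mathrm{poly}(n)$. □

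## 5. Concluding Remarks

A known relaxation removes both the spanner and the exponent $2/3$ from the oracle complexity of bandit conversion. The remaining obstacle is computational, and the question of Nagaura et al. [18] for general polynomial-time conversions is equivalent to NP ⊆ BPP.

Algorithm 1 is not intended as a practical method. Unlike the algorithm of [18], it needs the value of α, and its time per trial grows with $T$. It also addresses black-box access specifically: given a polynomial-time membership test for $C$, an NP oracle could search $C$ directly. Two questions remain. For which natural relaxations can its sampling step be done in polynomial time? Do poly$(b,\ln T)$ calls in total suffice?

## Appendix

The first proposition is a form of the outlier-removal theorem of Dunagan and Vempala [8].

**Proposition 1.** *Step 2 of Layer deletes at most $M/2$ indices.*

*Proof.* The vectors $n_j=Nr_j$ are integral. Let $G=\sum_{j\in J}n_jn_j^\top$, and let $L$ be the lattice of integer points in their span. Define

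$$\Psi=\sum_A[L:L_A]^2 .$$

Here $A\subset J$ ranges over the index sets of bases of the span, and $L_A$ is the lattice generated by $(n_j)_{j\in A}$.

By the Cauchy–Binet formula, $\Psi\cdot(\det L)^2$ is the product of the nonzero eigenvalues of $G$. Since $(\det L)^2$ is a positive integer,

$$1\le\Psi\le(MdB^2N^2)^d .$$

A deleted index $j$ has $\ell=n_j^\top G^+n_j\in(\kappa/M,1]$. If $\ell<1$, the span is unchanged, and Ψ is multiplied by $1-\ell\le e^{-\kappa/M}$.

If $\ell=1$, every basis contains $j$ and the dimension drops. This happens at most $d$ times. The new lattice $L'$ satisfies $L'\cap L_A=L_{A\setminus\{j\}}$, so $L'/L_{A\setminus\{j\}}$ embeds in $L/L_A$. Hence Ψ does not increase.

By (1), the number of deletions is at most $d+(M/\kappa)\,d\ln(MdB^2N^2)\le M/2$. □

**Proposition 2.** *Let $q\ge3n$ be even, and let $U_1,U_2,\dots$ be as in Theorem 4.2. Suppose that a randomized procedure receives at most $D$ observations. In one experiment the $i$th observation is $U_i$. In the other it is $U_i+k_i$, where $k_i\in\{0,\dots,n\}$ is determined by the past. Then the two transcripts have total variation distance at most $n\sqrt{12D}/q$.*

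*Proof.* Put $\psi(j)=\sqrt{\Pr[U_1=j]}$ for $j\in\mathbb Z$. Since $\sum_{j=0}^q\min(j,q-j)^2\ge q^3/12$, shifting ψ by one moves it by at most $\sqrt{12}/q$ in the Euclidean norm. By the triangle inequality, the Hellinger affinity satisfies

$$\sum_j\psi(j)\psi(j-k)\ge1-6n^2/q^2\qquad(0\le k\le n).$$

Condition on the procedure's coins and use induction on the number of observations. The affinity $A$ of the transcripts is then at least $(1-6n^2/q^2)^{\lfloor D\rfloor}\ge1-6Dn^2/q^2$. Their total variation distance is at most $\sqrt{2(1-A)}$. □
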